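# An Extrapolated Viscosity Algorithm with Linear Convergence for Semialgebraic Nonexpansive Mappings, with Application to Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that one trajectory of the viscosity iteration determines its target with exponential accuracy when the data are semialgebraic. The setting is a nonexpansive mapping with a fixed point, together with a contraction, in a finite-dimensional space with any norm. The iteration is run with a slowly varying parameter and followed by one affine extrapolation, with all coefficients fixed in advance. If three tuning parameters satisfy problem-dependent size and divisibility conditions, the error decreases linearly in the number of operator evaluations. No smoothness, nondegeneracy or uniqueness of the fixed point is assumed. No fixed-coefficient method is superlinear on all such problems.

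A safeguarded version needs no tuning. It converges strongly in Hilbert space, and linearly on every finite-dimensional semialgebraic instance. The results apply to the two-step inertial recursion of Rozyyev and Suantai for convex bilevel problems, with small constant inertia. The rates depend on the problem and refer to exact arithmetic.

*2020 Mathematics Subject Classification.* 47H09, 47J25, 90C25, 65B05, 14P10.

*Key words and phrases.* Viscosity approximation; convex bilevel optimization; extrapolation; semialgebraic mapping; linear convergence.

## 1. Introduction

Viscosity methods select one particular fixed point of a nonexpansive mapping. A principal application is the following problem in a real Hilbert space $\mathcal H$.

Inner-level problem:
$$\Omega:=\operatorname*{argmin}_{x\in\mathcal H}\{f(x)+g(x)\}\neq\emptyset. \tag{1.1}$$

Outer-level problem:
$$\min_{x\in\Omega}\omega(x). \tag{1.2}$$

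Here $f$ is convex with $L_f$-Lipschitz gradient, $g$ is proper, convex and lower semicontinuous, and $\omega$ is strongly convex with $L_\omega$-Lipschitz gradient. For $0<c\le 1/L_f$ and $0<c'\le 1/L_\omega$, put
$$T=\operatorname{prox}_{cg}(I-c\nabla f),\qquad F=I-c'\nabla\omega. \tag{1.3}$$
Then $T$ is nonexpansive, $\operatorname{Fix}(T)=\Omega$, and $F$ is a contraction. The solution of (1.2) is characterized by $x^*=P_\Omega F(x^*)$.

Extending Halpern's iteration [1], Moudafi [2] introduced viscosity approximation, which in the form studied by Xu [3] reads
$$x_{n+1}=\gamma_nF(x_n)+(1-\gamma_n)Tx_n. \tag{1.4}$$
Sabach and Shtern [4] applied it to bilevel problems, and Shehu, Vuong and Zemkoho [5] added inertia. Rozyyev and Suantai [6] proposed the algorithm MIVIA, which extrapolates both before and after the viscosity step. They proved strong convergence and left the speed of convergence for future study.

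Without special structure, the known rates for methods of this family are polynomial. Barros, Guigues, Behling and Santos [7] bound the error of Halpern's iteration by a power of $\gamma_n$ under a Hölder error bound. Under an inner error bound of order $\rho>1$, Song, Shi and Jiang [8] reach accuracy $\varepsilon$ in both objective values in $\tilde O(\varepsilon^{-(\rho-1)/(2\rho)})$ steps. Shehu [9] combines strong convergence to the solution nearest an anchor with the inner rate $o(n^{-2})$. Even without selection, the general rates of Borwein, Li and Tam [10] for semialgebraic fixed point problems are polynomial.

Motivated by the second extrapolation in [6], we ask how much can be gained by extrapolating the output of a viscosity recursion. We prove that, for semialgebraic data in finite dimension and suitable tuning parameters, **a single extrapolation with predetermined weights gives linear convergence** (Theorem 3.1). A safeguard of the type used in [6] then removes the tuning (Theorem 3.2). By contrast, MIVIA itself has nonsummable errors on a two-dimensional LASSO problem, for all admissible parameters (Proposition 4.1).

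Extrapolation in a regularization parameter is classical. The closest earlier works are Bach's study of Richardson extrapolation [11] and the power series endgame of Morgan, Sommese and Wampler [12]. Used directly, that idea calls for about $\log(1/\varepsilon)$ regularized solutions, each costing about $\log(1/\varepsilon)$ contraction steps. Our method does not solve the regularized problems to high accuracy. Its iterates lag behind the curve of regularized solutions, and we prove that the lag is itself analytic up to an exponentially small error. This remains true when the trajectory runs along a set where $T$ is not differentiable.

In Euclidean space, linear rates are also available from cutting-plane methods [13], which choose their queries adaptively and maintain a matrix. To our knowledge, no such result was known for a fixed-coefficient recursion on all semialgebraic problems. Ours stores a bounded number of vectors and works in any norm.

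The proof borrows several ideas. Solving a recursion in a real closed field of series goes back to Bewley and Kohlberg [14]. Truncating and rescaling a formal solution is familiar from Maillet-type theorems [15]. Iterating on shrinking complex domains is Neishtadt's method [16]; see Baesens [17] for analytic slow-fast mappings. The removal of the tuning parameters follows Lepskii's principle [18].

Section 2 collects the tools. Section 3 contains the algorithms and convergence theorems. Section 4 treats the learning model of [6], and Section 5 concludes.

## 2. Preliminaries

We write $|\cdot|$ for Hilbert, Euclidean and Hermitian norms and for the associated operator norms.

**Definition 2.1.** A set is *semialgebraic* if it is a finite union of sets $\{P=0,\ Q_1>0,\dots,Q_{i_0}>0\}$ defined by polynomials. A mapping is semialgebraic if its graph is.

**Proposition 2.1** ([19]).

(i) Over a real closed field, every first-order formula is equivalent to a semialgebraic condition with coefficients in the same field. First-order statements remain true in real closed extensions.

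(ii) Over a real closed field, a semialgebraic function is continuously differentiable outside a proper algebraic set. A bounded semialgebraic curve $(0,1]\to\mathbb R^d$ has finite variation, and hence a limit at $0$.

(iii) (Łojasiewicz inequality.) Let $\varphi,\psi$ be continuous semialgebraic functions on a compact semialgebraic subset of $\mathbb R^n$. If $\psi$ vanishes wherever $\varphi$ does, then $|\psi|\le C|\varphi|^{\vartheta}$ for some $C,\vartheta>0$.

For integers $K,r\ge1$ and $1\le i\le r$, define nodes and weights by
$$z_i=\Big(\frac{3}{5+i/r}\Big)^{1/K^2},\qquad \lambda_i=(1-z_i^2)\prod_{j\ne i}\frac{z_j(1-z_iz_j)}{z_j-z_i}. \tag{2.1}$$

**Lemma 2.1.** *We have $\sum_i|\lambda_i|\le e^{4r}$. Every bounded holomorphic map $U$ from the unit disc to $\mathbb C^d$ satisfies*
$$\Big|U(0)-\sum_i\lambda_iU(z_i)\Big|\le e^{-r/(2K^2)}\sup|U|.$$

*Proof.* Write $z_i=e^{-a_i/K^2}$. Then $1/2\le a_i\le\log2$ and $|a_i-a_j|\ge|i-j|/(6r)$. Let $B(z)=\prod_j(z_j-z)/(1-z_jz)$. For $\rho<1$ close to $1$, the residue theorem gives
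$$U(0)-\sum_i\lambda_iU(z_i)=\frac{B(0)}{2\pi \mathrm i}\oint_{|z|=\rho}\frac{U(z)}{zB(z)}\,dz.$$
Since $|B|=1$ on the unit circle and $B(0)\le e^{-r/(2K^2)}$, the error bound follows as $\rho\to1$. Moreover, $\sinh(\log 2)=3/4$, so
$$\frac{1-z_iz_j}{|z_i-z_j|}=\frac{\sinh((a_i+a_j)/(2K^2))}{\sinh(|a_i-a_j|/(2K^2))}\le\frac{9r}{|i-j|}.$$
Hence $\sum_i|\lambda_i|\le(18r)^{r-1}/(r-1)!\le(18e)^r\le e^{4r}$. □

We next introduce two ordered fields. Consider the decreasing connected open sets
$$\mathcal C_m=\{(p,t):0<p<1/m,\ 0<t<p^m\},\qquad m\ge2.$$
A nonzero real polynomial can be written as
$$t^b\big(p^a\Pi_0(p)+t\,\Pi_1(p,t)\big),\qquad \Pi_0(0)\ne0. \tag{2.2}$$
It therefore has a constant nonzero sign on $\mathcal C_m$ for large $m$. Thus every semialgebraic subset of $\mathbb R^2$ either contains or misses some $\mathcal C_m$.

Let $\mathcal F$ be the set of semialgebraic functions of $(p,t)$, two being identified if they agree on some $\mathcal C_m$. It is an ordered field. It is real closed, because square roots and least real roots of odd-degree polynomials can be taken pointwise.

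**Lemma 2.2.** *For each $a\in\mathcal F$ there are integers $q,m$ such that $a$ is analytic on $\mathcal C_m$ and the following holds. For every $p\in(0,1/m)$, the function $\tau\mapsto a(p,\tau^q)$ extends holomorphically from positive $\tau$ to $0<|\tau|^q<p^m$, where it is bounded by $|\tau|^{-qm}$. One may replace $q$ by a multiple and $m$ by a larger integer.*

*Proof.* The element $a$ is algebraic over $\mathbb R(p,t)$. Take its minimal polynomial, of degree $n$ say, and clear denominators. By (2.2), for large $m$ and $0<p<1/m$, the leading coefficient and the discriminant have no zeros in the complex punctured disc $0<|t|<p^m$. Their moduli there are at least a fixed power of $|t|$.

The roots thus form an unramified $n$-sheeted covering of the punctured disc, and they become single-valued under $t=\tau^{n!}$. For large $m$, the function $a$ is continuous on $\mathcal C_m$, so it is an analytic branch. Cauchy's bound on the roots of a polynomial gives the estimate. □

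Let $\mathcal N_m$ be the ring of analytic semialgebraic functions on $\mathcal C_m$. By the identity theorem it embeds in $\mathcal F$. Both $\mathcal N_m$ and $\mathcal F$ are stable under $\partial=t\,\partial/\partial t$.

Let $\mathcal L$ be the field of formal series $\sum_{\rho\in\mathbb Q}a_\rho h^\rho$, with $a_\rho\in\mathcal F$, that have finitely many nonzero terms below any given exponent. It is ordered by the sign of the lowest coefficient. The lowest exponent is denoted by $\operatorname{ord}$; for vectors and matrices we take the minimum over the entries.

The field $\mathcal L$ is complete for this valuation. Its residue field is real closed and its value group is divisible, so it is real closed [20]. Note that $|x|\le a|y|$ with $a\in\mathcal F$ implies $\operatorname{ord}x\ge\operatorname{ord}y$.

The next lemma will take the place of a smoothness assumption.

**Lemma 2.3.** *Let $\Sigma\subset\mathcal L^d\times\mathcal L^d$ be semialgebraic and defined over $\mathcal F$. Suppose that for some $a\in\mathcal F$,*
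$$|x-x'|\le a|y-y'|\qquad\text{for all }(x,y),(x',y')\in\Sigma.$$
*Then for each $\eta\in\Sigma$ there are a vector $A$ of polynomials over $\mathcal F$ and matrices $\Lambda,L$ over $\mathcal L$ such that*
$$A(\eta)=0,\qquad \Lambda\,dA(\eta)=(I,-L),\qquad \operatorname{ord}L\ge0.$$

*Proof.* Among the coordinates of $\eta$, choose a transcendence basis $\eta'$ of $\mathcal F(\eta)$ over $\mathcal F$. Each remaining coordinate $\eta_j$ has a minimal polynomial. Clearing denominators gives a polynomial $A_j$ over $\mathcal F$ with
$$A_j(\eta',\eta_j)=0,\qquad \frac{\partial A_j}{\partial\eta_j}(\eta',\eta_j)\ne0.$$
Put $A=(A_j)_j$. If $\eta_j$ is the $i_j$-th root of $A_j(\eta',\cdot)$ in $\mathcal L$, let $\phi_j(\zeta)$ be the $i_j$-th root of $A_j(\zeta,\cdot)$, where it exists. The map $\phi$ is semialgebraic and defined over $\mathcal F$.

No nonzero polynomial over $\mathcal F$ vanishes at $\eta'$. Hence every semialgebraic set defined over $\mathcal F$ that contains $\eta'$ contains a neighbourhood of it. It follows that $\phi(\zeta)$ is defined and $(\zeta,\phi(\zeta))\in\Sigma$ for all $\zeta$ near $\eta'$. It also follows that $\phi$ is differentiable at $\eta'$, since its set of nondifferentiability is defined over $\mathcal F$ and has empty interior.

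By implicit differentiation, $\ker dA(\eta)$ is the graph of $d\phi(\eta')$; it is $\{0\}$ if $\eta'$ is empty. Taking difference quotients in the hypothesis shows that $|x|\le a|y|$ for every $(x,y)$ in this kernel. So $x=Ly$ defines a linear map on the projection of the kernel to the $y$-coordinates. Extend it by zero on the orthogonal complement. Then $\operatorname{ord}L\ge0$. The rows of $(I,-L)$ vanish on $\ker dA(\eta)$, so they are linear combinations of the rows of $dA(\eta)$. □

## 3. Main Results

We consider a general recursion $x_{n+1}=G(\gamma_n,x_n)$, where $G:[0,1]\times\mathcal H\to\mathcal H$, under the following hypotheses.

- **(H1)** There are an equivalent norm $\|\cdot\|$ and $\kappa\in(0,1]$ such that $\|G(t,x)-G(t,y)\|\le(1-\kappa t)\|x-y\|$ for all $t,x,y$.
- **(H2)** The fixed point $u(t)$ of $G(t,\cdot)$ converges strongly to a point $x^*$ as $t\downarrow0$.
- **(H3)** $\mathcal H=\mathbb R^d$, and $G$ is continuous and semialgebraic.

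The basic example is $G(t,\cdot)=tF+(1-t)T$, which gives (1.4).

---

**Algorithm 1. Extrapolated Viscosity Algorithm**

**Initialization:** Take $x_0\in\mathcal H$, $\delta\in(0,1]$ and positive integers $K,\ell,r$. Put $N=r\ell$.

**Step 1.** For $0\le n<2N$, compute
$$x_{n+1}=G(\gamma_n,x_n),\qquad \gamma_n=\delta\,(4+n/N)^{-1/K}.$$

**Step 2.** With the weights (2.1), return
$$\bar x=x_{2N}+\sum_{i=1}^r\lambda_i\,(x_{N+i\ell}-x_{2N}).$$

---

The weighted sum can be accumulated during Step 1, so past iterates need not be stored.

**Theorem 3.1.** *Assume (H1)–(H3) and let $R_0>0$. There is an integer $E\ge2$, depending only on $G$ and $R_0$, with the following property. If $|x_0-x^*|\le R_0$ and*

*(C1) $K$ is a multiple of $E$,*

*(C2) $\delta\le K^{-E}$,*

*(C3) $\ell\ge\delta^{-E}$,*

*then for every $r\ge1$ the output of Algorithm 1 satisfies*
$$|\bar x-x^*|\le4e^{-r/(2K^2)}.$$
*Thus, for fixed $K,\delta,\ell$, a run with $n=2r\ell$ evaluations of $G$ has error at most $4e^{-n/(4K^2\ell)}$.*

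*Proof.* We construct a bounded holomorphic curve that passes through $x^*$ and is exponentially close to the iterates. Constants denoted by $C$ do not depend on $K,\delta,\ell,r$.

**Step 1: a formal trajectory.** If $p=1/K$, $t=\gamma_n$ and $h=1/(4N+n)$, then increasing $n$ by one is the substitution
$$\sigma:(t,h)\mapsto\big(t(1+h)^{-p},\ h(1+h)^{-1}\big).$$
For now we keep $p$ as a variable, so that the exponents found below do not depend on $K$. Define $\sigma$ termwise on $\mathcal L$ by Taylor's formula:
$$\sigma(ah^\rho)=h^\rho(1+h)^{-\rho}\sum_{j\ge0}\frac{(-p\log(1+h))^j}{j!}\,\partial^ja. \tag{3.1}$$
The additive operator $\Delta=\sigma-I$ raises the order by at least $1$.

By (H1), for $0<t\le1$ the map $x\mapsto G(t,x)-x$ is a bijection of $\mathbb R^d$ whose inverse is $(C/t)$-Lipschitz in the Euclidean norm. By Proposition 2.1(i), this also holds over $\mathcal L$ for the element $t\in\mathcal F$. The inverse $\Phi$ therefore satisfies
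$$\operatorname{ord}(\Phi(y)-\Phi(y'))\ge\operatorname{ord}(y-y'),\qquad \Phi(0)=u\in\mathcal F^d.$$
So $X\mapsto\Phi(\Delta X)$ is a contraction for the valuation. Iterating it from $u$ gives a fixed point $\hat X$. With $\hat D=\Delta\hat X$, we have
$$G(t,\hat X)=\hat X+\hat D,\qquad \operatorname{ord}(\hat X-u)\ge1,\qquad \operatorname{ord}\hat D\ge1.$$

Decompose $\Gamma=\{(t,x,y):G(t,x)=x+y\}$ as in Definition 2.1. Fix a piece
$$\{P=0,\ Q_1>0,\dots,Q_{i_0}>0\}\subset\Gamma, \tag{3.2}$$
defined by real polynomials, whose conditions hold at $(t,\hat X,\hat D)$.

**Step 2: a polynomial equation for the tail.** Apply Lemma 2.3 to the fibre of $\Gamma$ over $t$, at $\eta=(\hat X,\hat D)$. Let $\Lambda_0$ consist of the finitely many terms of $\Lambda$ with exponent at most $0$, and put $\tilde A=\Lambda_0A$. Then $\tilde A(\eta)=0$. Since $\operatorname{ord}dA(\eta)\ge0$, the matrix $d\tilde A(\eta)-(I,-L)$ has positive order.

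Choose an integer $M\ge1$ larger than every $\operatorname{ord}Q_i(t,\hat X,\hat D)$, and such that all coefficients of $h^M\tilde A$ have positive order. Let $X^\circ,D^\circ$ consist of the terms of $\hat X,\hat D$ with exponent at most $M$. Write
$$\hat X=X^\circ+h^M\hat Z,\qquad \hat D=D^\circ+h^M\hat W,$$
so that $\hat Z,\hat W$ have positive order. Choose $q$ so that $\Lambda_0,X^\circ,D^\circ$ have entries in $\mathcal F[s,s^{-1}]$, where $s=h^{1/q}$.

Expand the polynomial $h^{-M}\tilde A(X^\circ+h^MZ,D^\circ+h^MW)$ about its zero $(\hat Z,\hat W)$. Its linear part is $d\tilde A(\eta)$, and its higher coefficients have positive order by the choice of $M$. Up to coefficients of positive order, it therefore equals $Z-L_0W$, where $L_0$ is the constant term of $L$. As a polynomial in $(Z,W)$ it has coefficients in $\mathcal F[s,s^{-1}]$. Consequently
$$\hat Z=L_0\hat W+sR(s,\hat Z,\hat W)\qquad\text{for some }R\in\mathcal F[s,Z,W]^d. \tag{3.3}$$

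The choice of $M$ also gives the polynomial identities
$$Q_i(t,X^\circ+h^MZ,D^\circ+h^MW)=s^{j_i}\big(c_i+sR_i(s,Z,W)\big), \tag{3.4}$$
with $0\le j_i<qM$, $0<c_i\in\mathcal F$ and $R_i\in\mathcal F[s,Z,W]$.

Finally, put
$$\Delta_MZ=(1+h)^{-M}\sigma Z-Z,\qquad V=h^{-M}(\Delta X^\circ-D^\circ).$$
Then $\hat D=\Delta\hat X$ becomes $\hat W=V+\Delta_M\hat Z$. In particular $V\in s\mathcal F[[s]]^d$.

**Step 3: successive approximations.** Define
$$Z_0=0,\qquad W_j=V+\Delta_MZ_j,\qquad Z_{j+1}=L_0W_j+sR(s,Z_j,W_j). \tag{3.5}$$
The operator $\Delta_M$ raises the order by at least $1$. Comparison with (3.3) shows by induction that $Z_j-\hat Z$ and $W_j-\hat W$ have order greater than $j/q$. Hence
$$P(t,X^\circ+h^MZ_j,D^\circ+h^MW_j)\in s^j\mathcal F[[s]]. \tag{3.6}$$

Apply Lemma 2.2 to the finitely many coefficients of $X^\circ,D^\circ,L_0,R,R_i$, and to $c_i^{\pm1}$. After replacing $q$ by a multiple, which preserves the form of (3.3) and (3.4), the lemma holds for all of them with this $q$ and some $m_0$.

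By (3.1), all coefficients of all $Z_j,W_j$ lie in $\mathcal N_{m_0}$. The coefficients that vanish in (3.6) therefore vanish on the whole of $\mathcal C_{m_0}$, a set that does not depend on $j$.

From now on $t=\tau^q$ and $h=s^q$, with $\tau,s$ complex. We claim that for a sufficiently large $m>m_0$,
$$\begin{gathered}|L_0|,\ |R|,\ |R_i|,\ |c_i^{-1}|\le|t|^{-m},\qquad |u-x^*|\le\tfrac12,\\ |X^\circ-u|,\ |D^\circ|,\ |V|,\ |(1+h)^{-M}-1|\le|s|\,|t|^{-m},\end{gathered} \tag{3.7}$$
whenever $0<p<1/m$, $0<|t|<p^m$, $|s|\le1/2$ and $|Z|,|W|\le1$.

Constants can be absorbed by increasing $m$, so only $u$ and $V$ need comment. The function $u(\tau^q)$ is independent of $p$, meromorphic at $0$, and tends to $x^*$ along positive $\tau$. It is therefore holomorphic at $0$ with value $x^*$.

For $V$, note that $\sigma$ changes $|t|$ by a factor between $1/2$ and $2$. Hence $X^\circ\circ\sigma-X^\circ-D^\circ$ is holomorphic and bounded by $C|t|^{-m_0}$. It vanishes to order greater than $qM$ at $s=0$, first for positive $\tau$ and then for all $\tau$ by the identity theorem. The Schwarz lemma gives the bound on $V$.

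Fix this $m$. In the region above, $|t|^m<1/16$.

**Step 4: the approximations stay bounded for order $N$ steps.** Let $E\ge4qm$ be a multiple of $q$, assume (C1)–(C3), and set $p=1/K$. Then $p<1/m$ and $\delta<p^m$. For $\rho\ge N$ define
$$\nu=N|\delta/t|^K,\qquad \mathcal D_\rho=\{(\tau,s)\in\mathbb C^2:\tau\ne0,\ \nu>\rho,\ \nu|h|<2\}.$$
On $\mathcal D_N$ we have $|t|<\delta$. Since $N\ge\delta^{-E}$ and $K\ge E$, we also have $|h|<2N^{-1}|t/\delta|^K\le2|t|^E$. Thus (3.7) applies there, and
$$|s|\le|t|^{3m}. \tag{3.8}$$

The substitution $\sigma$ is the time-one map of
$$\sigma_\zeta(\tau,s)=\big(\tau(1+\zeta h)^{-p/q},\ s(1+\zeta h)^{-1/q}\big).$$
This map preserves $\nu|h|$ and replaces $\nu$ by $\nu|1+\zeta h|\ge\nu-2|\zeta|$. A point of $\mathcal D_\rho$ therefore stays in $\mathcal D_\rho$ for complex $|\zeta|<(\nu-\rho)/2$. If $Z$ is holomorphic with $|Z|\le1$ on $\mathcal D_\rho$, the Schwarz lemma in $\zeta$ gives
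$$|Z\circ\sigma-Z|\le\frac4{\nu-\rho}\qquad\text{when }\nu-\rho>2. \tag{3.9}$$

Put $J=\lfloor N\delta^{2m}\rfloor$ and $\rho_j=N+j\delta^{-2m}$, so that $\rho_{J+1}\le3N$. Read (3.5) as a recursion for holomorphic functions, with $\sigma$ acting by composition. We claim that for $0\le j\le J$,
$$|Z_j|\le1\ \text{ on }\mathcal D_{\rho_j},\qquad |W_j|\le1\ \text{ on }\mathcal D_{\rho_{j+1}}.$$
Suppose the first bound holds for $j$. On $\mathcal D_{\rho_{j+1}}$,
$$\nu-\rho_j\ge\frac{\nu\,\delta^{-2m}}{\rho_{j+1}}\ge\tfrac13\,\delta^{-2m}|\delta/t|^K\ge\tfrac13|t|^{-2m}.$$
By (3.7)–(3.9), we obtain $|W_j|\le14|t|^{2m}\le1$, and then $|Z_{j+1}|\le14|t|^m+|t|^{2m}\le1$. This proves the claim by induction.

For positive $\tau$, these functions are real when $s$ is real. By (3.1), their Taylor series in $s$ are the formal series of Step 3, evaluated at $(p,t)$.

Set $X=X^\circ+h^MZ_J$ and $D=D^\circ+h^MW_J$. On $\mathcal D_{3N}$,
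$$D=X\circ\sigma-X,\qquad |X-u|\le2|t|^{2m},\qquad |X-x^*|\le1,\qquad |D|\le1. \tag{3.10}$$

**Step 5: comparison with the iterates.** For $0\le n\le 2N$, let $\pi_n=(\gamma_n^{1/q},(4N+n)^{-1/q})$. At this point $\nu=4N+n$ and $\nu h=1$, so $\pi_n\in\mathcal D_{3N}$. Also $\sigma\pi_n=\pi_{n+1}$.

Fix $\tau=\gamma_n^{1/q}$. The function $s\mapsto P(t,X,D)$ is holomorphic and bounded by $C$ on the disc $|s|^q<2/(4N+n)$. By (3.6) it vanishes to order at least $J$ at $0$. Therefore
$$|P(t,X,D)|\le C\,2^{-J/q}\qquad\text{at }\pi_n.$$
At the same point, (3.4), (3.7) and (3.8) give
$$Q_i(t,X,D)\ge s^{j_i}(t^m-t^{2m})\ge s^{j_i+1}\ge h^M\ge(6N)^{-M}.$$

Consider the compact set where $0\le t\le1$, $|x-x^*|\le1$, $|y|\le1$ and all $Q_i\ge0$. On it, by (3.2), the continuous function $Q_1\cdots Q_{i_0}\,|G(t,x)-x-y|$ vanishes wherever $P$ does. Proposition 2.1(iii) now yields
$$\|G(\gamma_n,X(\pi_n))-X(\pi_{n+1})\|\le CN^{Mi_0}\,2^{-\vartheta J/q}.$$
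Since $\gamma_n\ge\delta/6$, hypothesis (H1) gives, for $N\le n\le2N$,
$$|x_n-X(\pi_n)|\le C(1+R_0)e^{-\kappa\delta N/6}+CN^{Mi_0+1}2^{-\vartheta J/q}.$$

Put $Y=r\sqrt\ell$. By (C3) and $E\ge4m$, we have $\delta\ge\delta^{2m}\ge\ell^{-1/2}$. Hence $\delta N\ge Y$, $J\ge Y-1$ and $N\le Y^2$. The last bound is thus at most $CY^{2Mi_0+2}e^{-\kappa'Y}$, where $C,\kappa'>0$ depend only on $G$ and $R_0$. As $\ell\ge E$, a sufficiently large $E$ ensures that for every $r\ge1$,
$$|x_n-X(\pi_n)|\le e^{-5r},\qquad N\le n\le2N. \tag{3.11}$$

**Step 6: extrapolation.** Since $q$ divides $K$, the function
$$U(z)=X\big((3^{-1/K}\delta)^{1/q}z^{K/q},\ (3N)^{-1/q}z^{K^2/q}\big)$$
is holomorphic for $0<|z|<1$. Indeed, its argument has $\nu=3N|z|^{-K^2}$ and $\nu|h|=1$. By (3.10), it extends holomorphically with $U(0)=x^*$.

Moreover $U(z_i)=X(\pi_{N+i\ell})$, and $|U-x_{2N}|\le3$ by (3.10) and (3.11). Applying Lemma 2.1 to $U-x_{2N}$ and using (3.11), we conclude that
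$$|\bar x-x^*|\le3e^{-r/(2K^2)}+e^{4r}e^{-5r}\le4e^{-r/(2K^2)}.\qquad\square$$

**Corollary 3.1.** *Let $T,F:\mathbb R^d\to\mathbb R^d$ be semialgebraic. Suppose that, in some norm, $T$ is nonexpansive with a fixed point and $F$ is a $k$-contraction. Then Theorem 3.1 applies to $G(t,\cdot)=tF+(1-t)T$, and $x^*\in\operatorname{Fix}(T)$. If the norm is Euclidean, then $x^*=P_{\operatorname{Fix}(T)}F(x^*)$.*

*Proof.* (H1) holds with $\kappa=1-k$, and (H3) is clear. For $x\in\operatorname{Fix}(T)$ we have $\|u(t)-x\|\le\|Fx-x\|/(1-k)$. By Proposition 2.1(ii), $u$ has a limit, which is fixed by $T$. In Hilbert space the limit is identified in [3]. □

**Remark 3.1.** The theorem also applies to an ordinary run $x_{n+1}=G(n^{-1/K},x_n)$. Since $u$ has finite variation, (H1) bounds this sequence independently of $K$; choose $R_0$ and $E$ accordingly. Let $a\ge2$ be an integer, let $K$ be a multiple of $aE$, and put $N=\ell^a$. The block $x_{4N},\dots,x_{6N}$ is a run of Algorithm 1 with $\delta=N^{-1/K}$, and (C1)–(C3) hold for large $\ell$. Its extrapolation has error at most $4\exp(-N^{1-1/a}/(2K^2))$.

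**Remark 3.2.** The normalized discounted Shapley operator of a finite zero-sum stochastic game satisfies (H1)–(H3) in the maximum norm, and $x^*$ is the limit value [14]. Under (C1)–(C3), extrapolated value iteration therefore computes this value at a linear rate.

The order of convergence in Theorem 3.1 cannot be improved. Call a method *fixed-coefficient* if its query points and outputs are linear combinations of the initial point and earlier values of $T$ and $F$, with coefficients prescribed in advance.

**Proposition 3.1.** *Consider a fixed-coefficient method whose $n$-th output $\bar x_n$ uses at most $n$ evaluations. On $\mathbb R$, take $x_0=0$, $F=0$ and $Tx=\mu x+1-\mu$. For some $\mu\in[0,1)$, the quantity $|\bar x_n-x^*|^{1/n}$ does not tend to zero.*

*Proof.* Here $x^*=1$. The error $\Pi_n(\mu)=1-\bar x_n$ is a polynomial of degree at most $n$, and $\Pi_n(1)=1$. Suppose $|\Pi_n|^{1/n}\to0$ on $[0,1)$. By Egorov's theorem, the convergence is uniform on a set $S$ of measure at least $1/2$. The Remez inequality [21] then gives $1\le8^n\sup_S|\Pi_n|\to0$, a contradiction. □

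Next we remove the need to know $E$. For $j\ge1$, put
$$K_j=j!,\qquad \delta_j=K_j^{-j},\qquad \ell_j=K_j^{j^2},\qquad B_j=2^{j+1}K_j^2\ell_j.$$

---

**Algorithm 2. Safeguarded Extrapolated Viscosity Algorithm**

**Initialization:** Take $x_0\in\mathcal H$ and an integer $n\ge16$. Let $J$ be the largest index with $B_J\le\sqrt n$. Put $\xi_J=1/\log n$, and $\xi_j=8e^{-n/B_{j+1}}$ for $j<J$.

**Step 1.** Obtain $v_{J+1}$ by applying $G(n^{-1/2},\cdot)$ to $x_0$ a total of $n$ times.

**Step 2.** For $j=J,\dots,1$, let $\bar x_j$ be the output of Algorithm 1 from $x_0$, with parameters $K_j,\delta_j,\ell_j$ and $r_j=\lceil n/(2^j\ell_j)\rceil$. Set
$$v_j=v_{j+1}+\alpha_j(\bar x_j-v_{j+1}),\qquad \alpha_j=\min\Big\{1,\frac{\xi_j}{|\bar x_j-v_{j+1}|}\Big\},$$
with $\alpha_j=1$ if the denominator vanishes. Return $x^{(n)}=v_1$.

---

**Theorem 3.2.** *Algorithm 2 uses at most $5n$ evaluations of $G$. Under (H1) and (H2), $x^{(n)}\to x^*$ strongly. If (H3) also holds, there are $C,b>0$, depending on $G$ and $x_0$, such that $|x^{(n)}-x^*|\le Ce^{-bn}$.*

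*Proof.* Step 1 costs $n$ evaluations. Run $j$ costs $2r_j\ell_j\le4n/2^j$. This gives the count.

By (H1) and (H2),
$$|v_{J+1}-x^*|\le Ce^{-\kappa\sqrt n}+|u(n^{-1/2})-x^*|\to0. \tag{3.12}$$
Also $|v_1-v_{J+1}|\le\sum_j\xi_j\le1/\log n+8\sqrt n\,e^{-\sqrt n}\to0$. This proves strong convergence.

Now assume (H3), and take $E$ from Theorem 3.1. The parameters with index $j\ge E$ satisfy (C1)–(C3), so
$$|\bar x_j-x^*|\le4e^{-n/B_j},\qquad E\le j\le J.$$
Step 3 of the preceding proof shows that $|u(t)-x^*|=O(t^{1/q})$. The bound in (3.12) is therefore $o(1/\log n)$. For large $n$, it follows that $J\ge E$ and $v_J=\bar x_J$.

For $E\le j<J$ we have $|\bar x_j-\bar x_{j+1}|\le\xi_j$. Downward induction gives $v_E=\bar x_E$. Hence
$$|x^{(n)}-x^*|\le4e^{-n/B_E}+\sum_{j<E}\xi_j\le8E\,e^{-n/B_E}.\qquad\square$$

Running Algorithm 2 for $n=16,32,64,\dots$ gives the same conclusions without a prescribed budget.

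We now return to (1.1)–(1.2). With $T,F$ from (1.3), the recursion of [6] with constant coefficients $\theta,\alpha,\beta$ is
$$\begin{cases}w_n=x_n+\theta(x_n-x_{n-1}),\\ z_n=(1-\gamma_n)Tw_n+\gamma_nF(w_n),\\ y_n=(1-\beta)Tw_n+\beta Tz_n,\\ x_{n+1}=y_n+\alpha(y_n-y_{n-1}).\end{cases} \tag{3.13}$$
Put $S_t=(1-\beta)T+\beta T((1-t)T+tF)$ and $\chi=\theta+\alpha$. In the state
$$(y,d_1,d_2)=(y_{n-1},\ y_{n-1}-y_{n-2},\ y_{n-2}-y_{n-3})\in\mathcal H^3,$$
one step of (3.13) is
$$G(t,(y,d_1,d_2))=(S_tw,\ S_tw-y,\ d_1),\qquad w=y+(\chi+\theta\alpha)d_1-\theta\alpha d_2. \tag{3.14}$$

**Theorem 3.3.** *Let $0<\beta<1$, $\theta,\alpha\ge0$ and $\theta+\alpha\le1/10$, and let $G$ be given by (3.14). Then the first component of the output of Algorithm 2 converges strongly to the solution $x^*$ of (1.1)–(1.2).*

*If $\mathcal H=\mathbb R^d$ and $f,g,\omega$ are semialgebraic, the convergence is linear in the number of gradient and proximal evaluations. In this case Theorem 3.1 also applies to (3.14).*

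*Proof.* Gradients and proximal mappings of semialgebraic functions are semialgebraic by Proposition 2.1(i), which gives (H3) in the second case. It remains to verify (H1) and (H2), with limit $(x^*,0,0)$.

Let $k$ be the contraction constant of $F$, and put $\kappa_0=\beta(1-k)$. Then $S_t$ is $(1-\kappa_0t)$-Lipschitz. Both $T$ and $F$ are $2/3$-averaged, so $S_t$ is $4/5$-averaged by the rules for compositions and convex combinations [22].

For (H1), let $y,d_1,d_2,w$ denote differences between two states, and mark updated values by $+$. Put $v=y^+-w$ and $\mathsf d^2=|d_1|^2+|d_2|^2$. We have
$$|y^+|^2\le|w|^2-\tfrac14|v|^2,\qquad |y^+|^2\le(1-\kappa_0t)|w|^2.$$
Combining these with weights $4/5$ and $1/5$ gives
$$2\langle w,v\rangle+|v|^2\le-\tfrac15|v|^2-\tfrac15\kappa_0t|w|^2.$$
For $\tilde y=y+(\chi d_1-\theta\alpha d_2)/(1-\chi)$, direct calculation gives
$$\tilde y^+=\tilde y+\frac v{1-\chi},\qquad |\tilde y-w|\le\frac{\mathsf d}{80},\qquad |d_1^+|\le|v|+\frac{\mathsf d}9.$$
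The form $\mathcal V=(1-\chi)|\tilde y|^2+\frac1{100}(2|d_1|^2+|d_2|^2)$ is the square of an equivalent norm, and $\mathcal V\le2|w|^2+\mathsf d^2$. Therefore
$$\begin{aligned}\mathcal V^+-\mathcal V&\le-\tfrac4{45}|v|^2+\tfrac1{40}\mathsf d|v|-\tfrac15\kappa_0t|w|^2+\tfrac1{100}\big(4|v|^2-\tfrac{77}{81}\mathsf d^2\big)\\&\le-\tfrac1{200}\mathsf d^2-\tfrac15\kappa_0t|w|^2\le-\tfrac1{200}\kappa_0t\,\mathcal V.\end{aligned}$$
Thus (H1) holds with $\kappa=\kappa_0/400$.

For (H2), the fixed point of $G(t,\cdot)$ is $(u,0,0)$, where $u=S_tu$. The contraction estimate gives $|u-x^*|\le|Fx^*-x^*|/(1-k)$. Put $z=(1-t)Tu+tFu$. As in [6, (3.7)–(3.8)],
$$\begin{aligned}|z-x^*|^2&\le(1-(1-k)t)|u-x^*|^2+2t\langle Fx^*-x^*,z-x^*\rangle,\\ |u-x^*|^2&\le(1-\beta)|u-x^*|^2+\beta|z-x^*|^2-\beta(1-\beta)|Tu-Tz|^2.\end{aligned}$$
Hence
$$(1-k)t|u-x^*|^2+(1-\beta)|Tu-Tz|^2\le2t\langle Fx^*-x^*,z-x^*\rangle.$$
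As $t\to0$, we get $Tu-Tz\to0$. Also $z-Tu\to0$, so $z-Tz\to0$. By demiclosedness, every weak cluster point of $z$ lies in $\Omega$. Since $x^*=P_\Omega Fx^*$, the inner product has nonpositive upper limit. Dividing by $t$ shows that $u\to x^*$. □

## 4. Application to Machine Learning

In [6], an extreme learning machine is trained through (1.1)–(1.2) with
$$f(x)=|\mathbf Hx-\mathbf t|^2,\qquad g(x)=\lambda\|x\|_1,\qquad \omega(x)=\tfrac12|x|^2, \tag{4.1}$$
where $\mathbf H$ is the hidden-layer matrix and $\mathbf t$ contains the targets. The matrix is fixed during training, so (4.1) is semialgebraic for every activation function. Theorem 3.3 therefore gives linear convergence to the minimum-norm LASSO solution, for every data set and every finite number of neurons.

The same holds with the Huber or squared hinge loss, and with the group and nuclear norm penalties of multitask learning. For the logistic loss, which is not semialgebraic, the theorem gives only strong convergence.

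We compare with the original method by a proof rather than by experiments.

**Proposition 4.1.** *Let $f(x)=\frac12x_1^2+\frac18(x_2-5)^2$, $g=\|\cdot\|_1$ and $\omega=\frac12|\cdot|^2$ on $\mathbb R^2$. For all parameters allowed by [6, Theorem 3.3], the forward–backward form of MIVIA satisfies $\sum_n|x_n-x^*|=\infty$. In particular, its error is not $O(n^{-1-\varepsilon})$ for any $\varepsilon>0$.*

*Proof.* Here $x^*=(0,1)$, and we may assume $x_n\to x^*$. The hypotheses of [6] give step sizes $c_n\in(0,2)$, weights $\epsilon_1\le\beta_n<1$ with $\epsilon_1>0$, inertial displacements of size $o(\gamma_n)$, and $\gamma_n\to0$ with $\sum\gamma_n=\infty$.

Near $x^*$, the forward–backward operator multiplies the error in the second coordinate by $a_n=1-c_n/4\in(1/2,1)$. Also $F=(1-c')I$ with $c'>0$. The second coordinate $e_n$ of $x_n-x^*$ therefore satisfies
$$e_{n+1}=\big((1-\beta_n)a_n+\beta_na_n^2\big)e_n-c'\beta_na_n\gamma_n+o(\gamma_n).$$
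Hence $|e_n|+|e_{n+1}|\ge c'\epsilon_1\gamma_n/4$ for large $n$, and the sum diverges. □

## 5. Conclusions

For semialgebraic problems in finite dimension, the error of a slowly varying viscosity recursion is analytic up to an exponentially small remainder. One extrapolation with predetermined weights removes the analytic part. With suitable tuning this gives linear convergence, which is the best order that fixed coefficients can guarantee. A safeguard removes the tuning and preserves strong convergence in Hilbert space.

The result concerns the order of convergence. We have no explicit bound on $E$, and the universal parameters of Algorithm 2 are far too conservative for computation. The weights may amplify errors by up to $e^{4r}$, so the working precision must grow with $r$. Practical parameter choices for specific models, and an extension to subanalytic data such as the logistic loss, remain open.
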